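# Close Elections with Local Differential Privacy: The Optimal Winning Margin of Every Positional Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Positional voting under local differential privacy is usually analyzed through the error of the estimated scores, although an election is held to name a winner. This work determines, up to absolute constants, the smallest lead that lets an $\epsilon$-locally private protocol elect the true winner when an adaptive adversary takes over $f$ of the $n$ voters. The result covers every positional rule on $d$ candidates and every $\epsilon\le1$. The lower bounds apply whenever the stated lead is at most a small constant times $1/d$ of the score range.

Let $b_j$ be the normalized gap between the $j$-th highest and $j$-th lowest score, and let $B=\|b\|_2$. For one-round protocols the optimal lead is of order $B(\sqrt{n\ln d}+f)/(\epsilon n)$. For fully interactive protocols it is of order $\big(B(\sqrt n+f)+\sqrt{nH}\big)/(\epsilon n)$, where $H$ sums $b_j^2\ln(ed/j)$ over the $j\le d/2$ with $\binom dj\le n\epsilon^2$. Thus the benefit of interaction can shrink as the electorate grows. The upper bound uses a mechanism that answers adaptive queries under pure local privacy while charging each voter only the squares of her own scores. The lower bound hides the winner among unknown correlations in the votes.

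## 1 Introduction

A positional rule fixes scores $w_1\ge\dots\ge w_d$, gives $w_j$ points to the candidate in position $j$ of each vote, and elects the candidate with the highest average. Borda, Nauru, plurality, anti-plurality and $k$-approval are examples. Under local differential privacy (LDP), each voter randomizes her messages so that the counter learns little about her vote. This noise can change the winner. It also lets a dishonest voter pass off a forged message as a random one.

Wang et al. [22] designed LDP mechanisms for arbitrary score vectors. They bounded the error of the estimated scores (*usefulness*) and the influence of a forged view (*soundness*). They also defined the accuracy and the loss of the winner, but evaluated these two metrics only by simulation. They closed by asking how the conflicts among usefulness, soundness and privacy can be resolved.

This work takes up their question for the outcome itself: *how large must the winner's lead be for some private protocol to elect her, in spite of forged views?*

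### 1.1 Estimating Scores vs. Electing a Winner

Consider $k$-approval with $k\le d/2$. A protocol that estimates all $d$ scores at once needs about $k\ln d/(\epsilon^2\alpha^2)$ voters to detect a lead of $\alpha$. An interactive counter can stop asking about candidates who have fallen behind. Most voters then have few approvals among the remaining contenders and spend little of their privacy budget.

A few voters, however, happen to approve many of the contenders, and these voters exhaust their budget. They can be ignored while the lead is coarse. A larger electorate resolves finer leads, and then they matter. We show that no protocol avoids this effect, and we determine its size for every rule.

### 1.2 Our Contributions

Normalize $w_1-w_d=1$ and put $m=\lfloor d/2\rfloor$. Define

$$b_j=w_j-w_{d+1-j}\quad(j\le m),\qquad B^2=\sum_{j\le m}b_j^2,\qquad H_r=\sum_{j\le r}b_j^2\ln\frac{ed}{j}.$$

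Let $H=H_r$, where $r$ is the largest $j\le m$ with $\binom dj\le n\epsilon^2$, or $r=1$ if there is none. Note that $B\ge1$ and $H\ge\ln(ed)$. The *decisive margin* is the smallest lead at which the true winner is elected with probability at least $2/3$ (Section 3).

**Theorem 1.** *There are absolute constants $C,c>0$ such that the following holds for every non-constant positional rule, every $\epsilon\in(0,1]$, and $n$ voters of whom an adaptive adversary may take over $f$. Put*

$$\Gamma_{\rm one}=\frac{B\big(\sqrt{n\ln(ed)}+f\big)}{\epsilon n},\qquad \Gamma_{\rm int}=\frac{B(\sqrt n+f)+\sqrt{nH}}{\epsilon n}.$$

*Let $\Gamma=\Gamma_{\rm one}$ for one-round protocols and $\Gamma=\Gamma_{\rm int}$ for fully interactive protocols. The optimal decisive margin of $\epsilon$-LDP protocols is at most $C\Gamma$. It is at least $c\Gamma$ whenever $\Gamma\le c/d$.*

A statement about all rules needs such a restriction, because no anti-plurality profile has a lead above $1/(d-1)$. For $f=0$ the restriction holds once $n\epsilon^2$ exceeds a constant times $d^3\ln(ed)$. The constants are large and have not been optimized.

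**Table 1.** Order of $n\epsilon^2\alpha^2$ at the optimal margin $\alpha$, for $f=0$ and $\Gamma\le c/d$.

| Rule | One round | Fully interactive |
|---|---|---|
| Plurality, anti-plurality, Nauru | $\ln d$ | $\ln d$ |
| Borda | $d\ln d$ | $d$ |
| $k$-approval, $k\le d/2$ | $k\ln d$ | $k+\min\{\ln(n\epsilon^2),\ k\ln(ed/k)\}$ |

The work has four parts.

I. The *product mechanism* (Section 4) answers any number of adaptive score queries under pure $\epsilon$-LDP, with a budget on the sum of the squared scores. It also gives the one-round upper bound.

II. The *leader mechanism* (Section 5) keeps querying the current leader and attains $\Gamma_{\rm int}$.

III. We prove matching lower bounds (Section 6). The interactive bounds allow each voter to be queried any number of times.

IV. We extend the result to other neutral ballot formats, and give a protocol for the loss of the winner in which each voter speaks once (Section 7).

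## 2 Related Work

### 2.1 Privacy and Soundness in Voting

The gaps $b_j$ appear in [22] through the sensitivity of the Laplace mechanism, and we follow that work in centering scores at their median. Alabi et al. [3] study private Kemeny aggregation. Hillebrand et al. [12] study decisive margins for Plurality, Condorcet, Maximin, Plurality with Runoff and STV, and we borrow their term. Of these rules only plurality is positional.

Cheu, Smith and Ullman [6] and Acharya, Sun and Zhang [2] prove that one-round LDP estimation is vulnerable to forged messages. Our adversary is an interactive version of the one in [2], and Lemma 10 extends their coupling idea. Cryptographic verification [16, 20] can restrict forgers, but it lies outside our information-theoretic model.

### 2.2 Locally Private Selection

Tight one-round bounds are known for histograms [4] and for selection from arbitrary binary vectors [21]. Edmonds, Nikolov and Ullman [9] characterize one-round query release and agnostic learning up to logarithmic factors. Interaction removes a logarithm in best-arm identification [10, 13] and in private hypothesis selection [17]. These results already suggest the first two rows of Table 1. To our knowledge, no bound tight for all positional rules was known, and the dependence on $\ln(n\epsilon^2)$ is new.

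We use the fully interactive model of [15] and several known ideas.

- Lemma 9 is a standard information contraction argument [1, 7, 8].
- Charging each person for her own data is individual privacy accounting, developed for Rényi privacy by Feldman and Zrnic [11].
- Bun, Nelson and Stemmer [5] obtain square-root composition for randomized response under pure LDP, with an approximation error and a logarithmic loss.
- Our mechanism uses the imaginary part of a complex Riesz product, a device of Salem and Zygmund [18].
- The analysis of the leader follows the pattern of lil'UCB [13].
- Minimizing information over nuisance directions goes back to Stein [19].

## 3 Preliminaries

### 3.1 Positional Voting

A vote $x$ is a ranking, and its scored vote $v(x)$ is a permutation of $w$. A profile $x_1,\dots,x_n$ has average scores $\theta=\frac1n\sum_iv(x_i)$. Its *margin* is the largest entry of $\theta$ minus the second largest. The margin of a distribution on votes is defined from its mean scores in the same way.

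The *centered vote* $z_i$ subtracts $w_{\lceil d/2\rceil}$ from each entry of $v(x_i)$. We write $\bar z=\frac1n\sum_iz_i$. The centered scores in positions $j$ and $d+1-j$ have weakly opposite signs, so their squares sum to at most $b_j^2$. Hence $\|z_i\|_2\le B$ and $\|z_i\|_\infty\le1$.

### 3.2 Local Differential Privacy

A *fully interactive* protocol builds a public transcript. At each step, depending on the transcript so far, it tosses public coins, lets one voter speak, or stops and names a candidate. Voters may keep private state. We take messages to be discrete and the number of steps to be bounded. In a *one-round* protocol, each voter sends one message that depends only on her vote, her own coins and initial public coins.

A protocol is $\epsilon$-LDP if changing one vote changes the probability of every transcript by a factor of at most $e^\epsilon$. Summing over completions gives the same property for partial transcripts.

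The probability of a partial transcript $\tau$ factors as $q_0^\tau\prod_iq_i^\tau(x_i)$. Here $q_i^\tau(x)$ is the probability that voter $i$, holding $x$, produces her messages in $\tau$. For every possible $\tau$, privacy gives $q_i^\tau(x)\le e^\epsilon q_i^\tau(x')$.

Let $P_p$ be the law of the transcript when the votes are independent with law $p$ and there is no adversary.

**Lemma 2.** *Let $\epsilon\le1$ and $h_i^\tau(x)=q_i^\tau(x)/\mathbb E_p[q_i^\tau]-1$. Then $|h_i^\tau(x)|\le2\epsilon$. Under $P_p$, the process $h_i^\tau(x)$ is a martingale that starts at $0$ and moves only when voter $i$ speaks. For every distribution $p'$,*

$$P_{p'}(\tau)=P_p(\tau)\prod_i\big(1+\langle h_i^\tau,p'-p\rangle\big).$$

*Proof.* The bound follows from $e^\epsilon-1\le2\epsilon$. The quantity $1+h_i^\tau(x)$ is the likelihood ratio, against $P_p$, of the experiment in which vote $i$ is fixed to $x$. It is therefore a martingale. The identity follows from the factorization and $\langle h_i^\tau,p\rangle=0$. ∎

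### 3.3 Adversary and Performance Metrics

The adversary sees everything, including each message just before it is sent. It may take over a voter at any time, up to $f$ voters in total, and it then chooses her messages. This is an adaptive form of the view disguise attack of [22]. The protocol knows $n$ and $f$. The winner is defined by the true votes of all $n$ voters.

- A number $\alpha>0$ is *decisive* for a protocol if, on every profile of margin at least $\alpha$ and against every adversary, the protocol elects the winner with probability at least $2/3$. The optimal decisive margin is the infimum of such $\alpha$ over protocols.
- A protocol has *loss* at most $\alpha$ if, on every profile and against every adversary, it elects a candidate within $\alpha$ of the best score with probability at least $2/3$.

If the loss is at most $\alpha$, then every larger number is decisive. Below, $c$ and $C$ denote positive absolute constants that may change between statements.

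## 4 Product Mechanism

### 4.1 Design

The counter queries one candidate at a time, and every voter answers with one bit. Put $\kappa=\epsilon/4$ and $\mathbf i=\sqrt{-1}$.

> **Algorithm 1: Product mechanism.** The voter holds a centered vote $z$ and a budget $K$. She starts with $Z=1\in\mathbb C$ and $S=0$. On a query for candidate $j$:
>
> 1. Set $u=z_j/\sqrt K$. If $S+u^2>1$, set $u=0$ instead. In that case we say that she *skips*.
> 2. Send $y\in\{-1,1\}$ with probability
> $$\frac{1+\kappa\operatorname{Im}[Z(1+\mathbf iuy)]}{2(1+\kappa\operatorname{Im}Z)}.$$
> 3. Update $Z\leftarrow Z(1+\mathbf iuy)$ and $S\leftarrow S+u^2$.
>
> The counter records $Y=\frac{\sqrt K}{\kappa n}\sum_iy_i$.

**Theorem 3.** *For $\epsilon\le1$, Algorithm 1 satisfies $\epsilon$-LDP for any number of adaptively chosen queries.*

*Proof.* At all times $|Z|^2=\prod(1+u^2)\le e$, and $\kappa\sqrt e\le\tanh(\epsilon/2)$. The two probabilities in step 2 are therefore positive, and they sum to one.

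Their product over $t$ queries telescopes to $2^{-t}(1+\kappa\operatorname{Im}Z)$. For a fixed transcript and two different votes, the ratio of these values is at most $(1+\kappa\sqrt e)/(1-\kappa\sqrt e)\le e^\epsilon$. ∎

### 4.2 Usefulness Analyses

Define a voter's *gain* as $\rho=\operatorname{Re}Z/(1+\kappa\operatorname{Im}Z)$.

**Lemma 4.** *The gain is a martingale that starts at $1$ and satisfies $|\rho|\le3$. Given the past, the next answer has mean $\kappa u\rho$.*

*Proof.* We have $|\rho|\le\sqrt e/(1-\sqrt e/4)<3$. The expected next gain is

$$\sum_{y}\frac{\operatorname{Re}[Z(1+\mathbf iuy)]}{2(1+\kappa\operatorname{Im}Z)}=\rho.$$

The mean of $y$ follows from $\operatorname{Im}[Z(1+\mathbf iuy)]=\operatorname{Im}Z+uy\operatorname{Re}Z$. ∎

One voter's gain can drift far from $1$. The next lemma shows that the drift averages out, uniformly in time.

**Lemma 5.** *Let $X_j=\sum_iz_{ij}(\rho_i-1)$. For $0<a\le4n$ and any adaptive queries, $|X_j|$ ever reaches $a$ with probability at most $2e^{-a^2/(64n)}$.*

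*Proof.* Voters answer independently given the past. So for $|\lambda|\le1/8$, the product $\prod_i\big(1+\lambda z_{ij}(\rho_i-1)\big)$ is a positive martingale with mean $1$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, this product is at least $\exp(\lambda X_j-16n\lambda^2)$. Apply the maximal inequality with $\lambda=\pm a/(32n)$. ∎

### 4.3 Soundness Analyses

For the analysis, let each voter who has been taken over keep running Algorithm 1 on her own unsent answers. Lemmas 4 and 5 then still hold, and

$$\text{forged views change each record }Y\text{ by at most }\frac{2f\sqrt K}{\kappa n}.\tag{1}$$

**Theorem 6.** *For $\epsilon\le1$, some one-round $\epsilon$-LDP protocol has loss at most $C\Gamma_{\rm one}$.*

*Proof.* Take $K=B^2$ and query each candidate once, in a fixed order. Each voter can send all her answers together, and nobody skips. By Lemma 4, her answer on candidate $j$ has mean $\kappa z_{ij}/B$. Different voters are independent.

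By Hoeffding's inequality and (1), with probability at least $2/3$ all $d$ records are within

$$\frac B\kappa\left(\sqrt{\frac{2\ln(6d)}n}+\frac{2f}n\right)$$

of the corresponding entries of $\bar z$. Elect the candidate with the largest record. ∎

## 5 Leader Mechanism

### 5.1 Design

Set

$$s=1+\frac f{\sqrt n},\qquad K=4\Big(B^2+\frac H{s^2}\Big),\qquad L=\Big\lfloor\frac{\ln d}{s^2}\Big\rfloor+2.$$

> **Algorithm 2: Leader mechanism.** Voters answer by Algorithm 1 with budget $K$.
>
> 1. Query every candidate once.
> 2. Repeatedly query a candidate whose records have the highest average.
> 3. Elect the first candidate to be queried $L$ times.

The protocol stops within $dL$ queries. It is $\epsilon$-LDP by Theorem 3.

### 5.2 Usefulness and Soundness Analyses

**Theorem 7.** *Let $\epsilon\le1$ and $C_0=3600$. Then $\alpha=C_0s\sqrt K/(\epsilon\sqrt n)$ is decisive for Algorithm 2, and $\alpha\le2C_0\Gamma_{\rm int}$.*

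*Proof.* The last inequality is immediate. Fix a profile of margin at least $\alpha$, so that $\alpha\le1$.

**Noise and bias.** Write a record for candidate $j$ as $\bar z_j+\text{bias}+\text{noise}$. The noise is the unforged record minus its conditional mean. It is conditionally subgaussian with parameter

$$\sigma=\frac{\sqrt K}{\kappa\sqrt n}=\frac{4\alpha}{C_0s}.$$

The bound in (1) is at most $2s\sigma\le\alpha/12$. By Lemma 4,

$$|\text{bias}|\le\frac{|X_j|}n+3\cdot(\text{fraction of voters who skip})+\frac\alpha{12}.\tag{2}$$

**Durations.** Let $D_j$ be the largest $t\ge0$ such that $j$ is queried at least $t$ times and its first $t$ noises sum to at least $t\alpha/4$. Put $\mu=\alpha^2/(32\sigma^2)\ge25000s^2$. For any set $J$ of candidates and any positive integers $t_j$,

$$\Pr[D_j=t_j\text{ for all }j\in J]\le\exp\Big(-\mu\sum_{j\in J}t_j\Big).\tag{3}$$

To see this, take $\lambda=\alpha/(4\sigma^2)$ and multiply the factors $\exp(\lambda\cdot\text{noise}-\lambda^2\sigma^2/2)$ over the first $t_j$ queries of each $j\in J$. These queries are selected predictably, so the product is a supermartingale. On the event in (3) it is at least $\exp(\mu\sum t_j)$.

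Now let $0\le c_j\le s^2$. Expanding $\prod_j\big(1+(e^{c_jD_j}-1)\big)$ and applying (3) gives

$$\mathbb E\,e^{\sum_jc_jD_j}\le\prod_j\Big(1+\sum_{t\ge1}(e^{c_jt}-1)e^{-\mu t}\Big)\le e^{\sum_jc_j}.\tag{4}$$

The last step uses $e^{c_jt}-1\le c_jt\,e^{\mu t/2}$.

**Heavy voters.** A candidate is *outer* for voter $i$ if she ranks it in one of the first $r$ or last $r$ positions. Otherwise it is *inner*. Call the voter *heavy* if

$$\sum_{j\text{ inner}}z_{ij}^2D_j>B^2+2H/s^2.$$

If $r=m$ or $b_{r+1}=0$, nobody is heavy. Otherwise $n\epsilon^2<\binom d{r+1}$, and so

$$b_{r+1}^2\ln(n\epsilon^2)\le2rb_r^2\ln(ed/r)\le2H.$$

Apply (4) with $c_j=s^2z_{ij}^2/b_{r+1}^2$ on inner candidates and $c_j=0$ elsewhere. By Markov's inequality, each voter is heavy with probability at most $1/(n\epsilon^2)\le\alpha/3600$.

**Good events.** Each of the following fails with probability at most $0.01$.

1. Always $|X_j|\le\alpha n/12$ for all $j$. This follows from Lemma 5 and $n\alpha^2\ge C_0^2\ln(ed)$.
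2. Every running average of the winner's noises exceeds $-\alpha/4$. The argument for (3) bounds the failure probability by $\sum_{t\ge1}e^{-\mu t}$.
3. For every $t\ge1$, at most $de^{-s^2t}$ candidates have $D_j\ge t$. Their expected number is at most $2de^{-\mu t}$, so Markov's inequality and a union bound apply.
4. At most $\alpha n/36$ voters are heavy, again by Markov's inequality.

Assume all four. By event 3, the $j$-th largest duration is at most $\ln(d/j)/s^2$. By rearrangement, every voter has $\sum_{j\text{ outer}}z_{ij}^2D_j\le H/s^2$.

**Induction over queries.** We claim that every bias is at most $\alpha/4$ in absolute value. Suppose this holds before the current query.

By event 2, the winner's average has always exceeded its centered score minus $\alpha/2$. If a losing candidate $j$ was chosen as leader after $t$ records, its average therefore exceeded $\bar z_j+\alpha/2$. Its average noise then exceeded $\alpha/4$, so $D_j\ge t$. Hence each losing candidate has been queried at most $D_j+1$ times, counting the current query.

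The winner has been queried at most $L\le2B^2+H/s^2$ times. For a voter who is not heavy, the sum of $z_{ij}^2$ over all queries so far, including the current one, is thus at most

$$L+B^2+\sum_jz_{ij}^2D_j\le4B^2+4H/s^2=K.$$

Only heavy voters can skip. By (2) and events 1 and 4, the current bias is at most $\alpha/4$. This proves the claim.

A losing candidate is therefore queried at most $D_j+1\le\lfloor\ln d/s^2\rfloor+1<L$ times, and the winner is elected. ∎

## 6 Lower Bounds

We first treat independent votes drawn from an unknown distribution. Put $\nu=n\epsilon^2$.

**Theorem 8.** *Let $\epsilon\le1$ and $0<\beta\le1/(4d)$. Suppose an $\epsilon$-LDP protocol elects the winner of every vote distribution of margin at least $\beta$ with probability at least $0.6$, against $f$ takeovers. Then, for every $r\le m$ with $\binom dr\le\nu^2$,*

$$\beta\ge c\,\frac{B(\sqrt n+f)+\sqrt{nH_r}}{\epsilon n}.$$

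*If the protocol has one round, then also $\beta\ge c\Gamma_{\rm one}$.*

The theorem follows from Lemmas 9–11, which share its assumptions.

### 6.1 Planting a Winner

Let $p_0$ be uniform on rankings. For $g\in[-1,1]^d$ with $\sum_jg_j=0$, define

$$p_a(x)=p_0(x)\big(1+g_{\operatorname{pos}_x(a)}\big),$$

where $\operatorname{pos}_x(a)$ is the position of candidate $a$ in $x$. If $\langle g,w\rangle=\beta d$, then $a$ wins under $p_a$ with margin at least $\beta$.

Write $P_0,P_a$ for the transcript laws. Take $h_i^\tau$ relative to $p_0$ and put $\zeta_{ia}=\langle h_i^\tau,p_a-p_0\rangle$. Then $P_a/P_0=\prod_i(1+\zeta_{ia})$.

Our main choice is $g_j=\beta d(w_j-w_{d+1-j})/B^2$. It has $|g_j|\le1/4$, so $|\zeta_{ia}|\le1/2$. In $L^2(p_0)$, the functions $g_{\operatorname{pos}(a)}$ have squared norms $\|g\|^2/d$ and mutual inner products $-\|g\|^2/(d(d-1))$. Their Gram matrix therefore has norm $\|g\|^2/(d-1)\le4\beta^2d/B^2$. For every transcript and voter, this gives

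$$\frac1d\sum_a\zeta_{ia}^2\le\frac{16\epsilon^2\beta^2}{B^2}.\tag{5}$$

**Lemma 9.** *We have $\nu\beta^2\ge cB^2$ and $\nu\beta^2\ge c\ln(ed)$. For one-round protocols, $\nu\beta^2\ge cB^2\ln(ed)$.*

*Proof.* Put $\chi=16\nu\beta^2/B^2$. Since $\mathbb E_0\zeta_{ia}=0$, we have $\mathrm{KL}(P_0\|P_a)\le\sum_i\mathbb E_0\zeta_{ia}^2$. By (5) and Pinsker's inequality, the average success probability is at most $1/d+\sqrt{\chi/2}$. This proves the first bound. For $d<100$ it implies the other two, so assume $d\ge100$.

For the second bound, use $g=\beta d(e_1-e_d)$ instead. Then $|\zeta_{ia}|\le4\epsilon\beta\le1/4$, and so

$$(1+\zeta_{ia})^2\le(1+2\zeta_{ia})\,e^{32\epsilon^2\beta^2}.$$

The product $\prod_i(1+2\zeta_{ia})$ is the likelihood ratio for the tilt $2g$, so it has mean $1$. Thus $\mathbb E_0(P_a/P_0)^2\le e^{32\nu\beta^2}$. By Cauchy–Schwarz, the average success probability is at most $e^{16\nu\beta^2}/\sqrt d$. This proves the second bound.

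For the third bound, return to the main choice of $g$ and condition on the public coins. The messages are now independent, so $\mathbb E_0(P_a/P_0)^2\le\exp(\sum_i\mathbb E_0\zeta_{ia}^2)$. By (5), the exponent exceeds $4\chi$ for at most a quarter of the candidates. Cauchy–Schwarz gives $0.6\le1/4+e^{2\chi}/\sqrt d$. ∎

### 6.2 Disguising the Winner

**Lemma 10.** *We have $\beta\ge Bf/(160\epsilon n)$.*

*Proof.* Assume $f\ge1$. Draw the votes from $p_a$, with the main choice of $g$. We describe an attack that gives the transcript the law $P_0$, ignoring the limit $f$ for now.

Fix a voter $i$. Let $\Lambda=1+\zeta_{ia}$, and let $\Lambda^*\ge1$ be its running maximum. The attack maintains the following invariant. Given the transcript, she is still free with probability $\Lambda/\Lambda^*$. If she is free, her state has its usual posterior under $p_a$.

Suppose she is about to speak. Let $Q(y)$ be the law of her next message under $P_0$, and let $\Lambda_y,\Lambda_y^*$ be the updated values after message $y$. A free voter prepares $y$ with probability $Q(y)\Lambda_y/\Lambda$. The adversary lets it pass with probability $\Lambda^*/\Lambda_y^*$ and otherwise takes her over. So she stays free and sends $y$ with probability $Q(y)\Lambda_y/\Lambda_y^*\le Q(y)$.

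If she has been taken over, now or earlier, the adversary sends $y$ with probability proportional to the remainder $Q(y)(1-\Lambda_y/\Lambda_y^*)$. The message then has law $Q$, and the invariant is preserved. The attack uses independent coins for different voters, so the transcript has law $P_0$.

By Doob's inequality, voter $i$ is taken over with probability

$$\mathbb E_0[1-\Lambda/\Lambda^*]\le\mathbb E_0[\Lambda^*-\Lambda]=\mathbb E_0[\Lambda^*-1]\le2\sqrt{\mathbb E_0\zeta_{ia}^2}.$$

For uniformly random $a$, (5) bounds the expected number of takeovers by $8n\epsilon\beta/B$. If this is at most $f/20$, the attack stays within its limit with probability at least $0.95$. The success probability is then at most $1/d+0.05<0.6$, a contradiction. ∎

### 6.3 Hiding the Winner among Correlations

We now add a random perturbation that changes no mean score. Its law is nearly invariant under small shifts. This lets the analysis choose, separately for each transcript, the least visible way of giving a candidate her lead.

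**Lemma 11.** *We have $\nu\beta^2\ge cH_r$.*

*Proof.* **Step 1: parameters.** Since $r\le d/2$,

$$\sum_{j\le r}\ln\frac{ed}j\le r\ln\frac{e^2d}r\le4\ln\binom dr\le8\ln\nu.\tag{6}$$

If $\nu<d^{32}$, then $H_r\le256\ln d$ and Lemma 9 suffices. So assume $\nu\ge d^{32}$.

Put $\ell_j=\ln(ed/j)/2000$, and let $R$ be the number of $j\le r$ with $\ell_j\ge2$. The remaining indices contribute at most $4000B^2$ to $H_r$, which Lemma 9 covers. We may thus assume $R\ge1$, which makes $d$ very large, and it remains to prove

$$\nu\beta^2\ge c\sum_{j\le R}b_j^2\ell_j.$$

This sum is at most $d$, so we may also assume $\nu\beta^2\le d/2$. Write $\Sigma=\sum_{j\le R}\ell_j$. By (6), $2R\le\Sigma\le0.004\ln\nu$.

**Step 2: a small set of votes.** For $j\le R$ let $k_j=\lceil me^{-30\ell_j}\rceil$. We have $me^{-30\ell_j}\ge2j$, because $d/j\ge e^{3999}$. We need a set $\mathcal P$ of permutations of $[m]$ with the following property:

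$$\text{whenever }|G_j|\ge k_j\text{ for all }j\le R,\text{ some }\pi\in\mathcal P\text{ has }\pi(j)\in G_j\text{ for all }j\le R.\tag{7}$$

For given sets $G_j\subseteq[m]$, a random permutation works with probability at least $\prod_jk_j/(2m)\ge2^{-R}e^{-30\Sigma}$. There are at most $2^{mR}$ choices of the sets. By a union bound, $\lceil mR2^Re^{30\Sigma}\rceil$ permutations suffice. Add at most $m$ more, so that $\pi(1)$ takes every value.

Group $2m$ of the candidates into pairs $(a,a')$ with $a\in[m]$. For $\pi\in\mathcal P$ and $\omega\in\{\pm1\}^R$, define a vote $x(\pi,\omega)$ as follows. Pair $\pi(j)$ occupies positions $j$ and $d+1-j$. Its first member takes the higher position, unless $j\le R$ and $\omega_j=-1$. An unpaired candidate takes the middle position.

Let $\mathcal X$ be the set of these votes and $N=|\mathcal X|$. Then $N\le d^2e^{31\Sigma}\le d^2\nu^{1/8}$, and hence

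$$\nu\ge d^8N^4.\tag{8}$$

For the rest of the proof, $p_0$ is the law of a uniform element of $\mathcal X$ after a uniform cyclic relabeling of the $d$ candidates. All candidates tie under $p_0$, and $p_0(x)\ge1/(dN)$ for $x\in\mathcal X$.

**Step 3: information levels.** Let $\mathcal S$ be the space of $\psi\in\mathbb R^{\mathcal X}$ with total mass zero, and put $T\psi=\sum_x\psi(x)v(x)$. Let $\Delta_a=e_a-e_{a'}$. Choose $x,x'\in\mathcal X$ that have $\pi(1)=a$ and differ only in $\omega_1$, with $\omega_1=1$ in $x$. Then $\varphi_a=\beta(\mathbf 1_x-\mathbf 1_{x'})$ satisfies $T\varphi_a=\beta\Delta_a$.

Take $h_i^\tau$ relative to $p_0$. For each partial transcript define

$$Q_\tau(\psi)=\sum_i\langle h_i^\tau,\psi\rangle^2+\frac\nu d\|\psi\|_2^2,\qquad I_\tau(y)=\min\{Q_\tau(\psi):\psi\in\mathcal S,\ T\psi=y\}.$$

Then $I_\tau$ is a quadratic form on $T\mathcal S$. Call $I_a(\tau)=I_\tau(\beta\Delta_a)$ the *level* of pair $a$.

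For any $x,x'\in\mathcal X$, the choice $\psi=\beta(\mathbf 1_x-\mathbf 1_{x'})$ gives $I_\tau\big(\beta(v(x)-v(x'))\big)\le17\nu\beta^2$. Also,

$$v(x(\pi,\omega))-v(x(\pi,-\omega))=\sum_{j\le R}\omega_jb_j\Delta_{\pi(j)}.$$

Averaging the quadratic form over $\omega$ yields

$$\sum_{j\le R}b_j^2I_{\pi(j)}(\tau)\le17\nu\beta^2\qquad\text{for all }\pi\in\mathcal P\text{ and all }\tau.\tag{9}$$

Initially $I_a\le2\nu\beta^2/d\le1$. If $I_a(\tau)\le d$, then by (8) its minimizer $\psi$ satisfies

$$\|\psi\|_2\le\frac d{\sqrt\nu}\le\frac1{d^3N^2},\qquad|\langle h,\psi\rangle|\le\frac16\ \text{ whenever }\|h\|_\infty\le2.\tag{10}$$

So one further message raises such a level by at most $1$. Note also that $\|\varphi_a\|_2\le1/(d^3N^2)$.

**Step 4: change of measure.** Let $\mathcal B$ and $\mathcal B'$ be the centered Euclidean balls in $\mathcal S\cap\ker T$ with radii $1/(4dN)$ and $(1+1/N)/(4dN)$. Their volume ratio is at most $e$. Define three mixtures of transcript laws:

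- $\bar P_a$, with $p$ uniform in $p_0+\varphi_a+\mathcal B$;
- $P'$, with $p$ uniform in $p_0+\mathcal B'$;
- $P_a''$, with $p$ uniform in $p_0+2\varphi_a+\mathcal B'$.

All these $p$ are probability distributions. In the first mixture, $a$ always wins with margin $\beta$.

Fix $\tau$ with $I_a(\tau)\le d$, and let $\psi$ be the minimizer. For $p=p_0+\varphi_a+\xi$ with $\xi\in\mathcal B$, Lemma 2 gives

$$\frac{P_{p-\psi}(\tau)P_{p+\psi}(\tau)}{P_p(\tau)^2}=\prod_i(1-t_i^2),\qquad t_i=\frac{\langle h_i^\tau,\psi\rangle}{1+\langle h_i^\tau,p-p_0\rangle}.$$

Each denominator is at least $1/e$ by privacy, so $|t_i|\le1/2$ by (10). The product is therefore at least $\exp(-2e^2I_a(\tau))$. Thus

$$P_p(\tau)\le e^{8I_a(\tau)}\sqrt{P_{p-\psi}(\tau)P_{p+\psi}(\tau)}.$$

The vector $\psi-\varphi_a$ lies in $\mathcal S\cap\ker T$ and has norm at most $1/(4dN^2)$. Shifting $\mathcal B$ by it, in either direction, stays inside $\mathcal B'$. Averaging over $\xi$ and using Cauchy–Schwarz gives

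$$\bar P_a(\tau)\le e^{8I_a(\tau)+1}\sqrt{P'(\tau)P_a''(\tau)}.$$

Now let $\mathcal E$ be a prefix-free set of partial transcripts on which $I_a\le\ell+1\le d$. A second use of Cauchy–Schwarz gives

$$\bar P_a(\mathcal E)\le e^{8\ell+9}\sqrt{P'(\mathcal E)}.\tag{11}$$

**Step 5: many pairs reach each level.** Fix $j\le R$. Flag a pair when its level first reaches $\ell_j$, and order simultaneous flags by index. Let $\mathcal E_a$ consist of two kinds of transcripts:

- partial transcripts that end at the moment when $a$ becomes one of the first $k_j$ flagged pairs;
- complete transcripts that elect $a$ without ever flagging its pair.

This set is prefix-free, and $I_a\le\ell_j+1$ on it. Any execution passes through at most $k_j+1$ of the sets $\mathcal E_a$. By (11),

$$\frac1m\sum_a\bar P_a(\mathcal E_a)\le e^{8\ell_j+9}\sqrt{\frac{k_j+1}m}\le\sqrt3\,e^{9-7\ell_j}<0.1.$$

Let $\bar P=\frac1m\sum_a\bar P_a$. The protocol elects the planted candidate with probability at least $0.6$. So with $\bar P$-probability at least $0.5$, at least $k_j$ pairs reach level $\ell_j$ at some time.

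**Step 6: levels persist.** A voter who speaks again can make $|h_i^\tau|$ smaller, so levels need not be monotone. We show that they rarely fall much.

Fix a distribution $p$ in the mixture. Let $\tilde h_i$ be the martingales of Lemma 2 relative to $p$, restricted to $\mathcal X$. For $\psi\in\mathcal S$, the numbers $\langle\tilde h_i,\psi\rangle$ and $\langle h_i,\psi\rangle$ agree up to a factor in $[1/e,e]$.

Put $J_t=\sum_i\tilde h_i\tilde h_i^{\top}$ at time $t$. When a message changes $\tilde h_i$ by $\delta$, the matrix $J_t$ changes by $\delta\delta^\top+(\tilde h_i\delta^\top+\delta\tilde h_i^\top)$. Hence $J_t=V_t+M_t$, where $V_t$ increases in the positive semidefinite order and $M_t$ is a martingale.

For each voter and each $x$, we have $\mathbb E\sum_t\delta(x)^2\le4\epsilon^2$. Each entry of the final $M$ therefore has second moment at most $64n\epsilon^4$. By the maximal inequality, with probability at least $0.9$,

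$$\sup_t\|M_t\|_F\le26N\epsilon^2\sqrt n\le\nu/d,$$

where the last step uses (8). On this event, $J_t\preceq J_{\rm end}+(2\nu/d)\,\mathrm{Id}$ for all $t$. It follows that $Q_\tau\le e^4Q_{\rm end}$ on $\mathcal S$ for every prefix $\tau$. So every final level is at least $e^{-4}$ times its largest earlier value.

**Step 7: conclusion.** Let $G_j$ be the set of pairs with final level at least $e^{-4}\ell_j$. By Steps 5 and 6, $\bar P(|G_j|\ge k_j)\ge0.4$ for each $j\le R$.

For each transcript, apply (7), using $[m]$ in place of any $G_j$ that is too small. Then (9) gives

$$e^{-4}\sum_{j\le R}b_j^2\ell_j\,\mathbf 1[|G_j|\ge k_j]\le17\nu\beta^2.$$

Taking expectations proves the lemma. ∎

### 6.4 From Distributions to Profiles

*Proof of Theorem 1.* Theorems 6 and 7 give the upper bounds. For the lower bounds, let $\alpha$ be decisive for some protocol, and assume $\Gamma\le c/d$. In both models $\Gamma^2\ge\ln(ed)/(n\epsilon^2)$.

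Build a profile $x_1^0,\dots,x_n^0$ in which each vote ranks the candidates in increasing order of their current totals. By induction, any two totals always differ by at most $1$.

Let $\gamma$ be a small absolute constant. Modify the protocol so that voter $i$ first privately replaces her vote by $x_i^0$ with probability $1-\gamma$. Her likelihood becomes $(1-\gamma)q_i^\tau(x_i^0)+\gamma q_i^\tau(x)$. The modified protocol is therefore $2\gamma\epsilon$-LDP.

Draw the original votes independently from a distribution of margin at least $\beta$. After replacement, each score has variance at most $\gamma$. By Bernstein's inequality, with probability at least $0.99$ the same candidate leads the resulting profile by at least $\gamma\beta-\eta$, where

$$\eta=C_1\sqrt{\frac{\gamma\ln(ed)}n}+C_1\frac{\ln(ed)}n\le C_1(\sqrt\gamma+c)\,\Gamma$$

and $C_1$ is absolute. So the modified protocol succeeds with probability at least $0.6$ for $\beta=(\alpha+\eta)/\gamma$.

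Take $c\le\gamma^2$. Then $n\epsilon^2\ge d^2/c^2$, so $\binom dr\le n\epsilon^2\le(4\gamma^2n\epsilon^2)^2$. There are two cases.

- If $\beta\le1/(4d)$, Theorem 8 applies with privacy $2\gamma\epsilon$. It gives $\alpha+\eta\ge c_1\Gamma$, where $c_1\in(0,1]$ does not depend on $\gamma$.
- If $\beta>1/(4d)$, then $\alpha+\eta>\gamma/(4d)\ge\Gamma/(4\gamma)\ge\Gamma$.

Choose $\gamma$ so small that $\eta\le c_1\Gamma/2$. In both cases $\alpha\ge c_1\Gamma/2$. ∎

## 7 Discussion

### 7.1 Usefulness vs. Indistinguishability

The optimal margin does not follow one $1/\sqrt n$ law uniformly in $d$. Take $k$-approval with $k=\lceil\ln d\rceil$, $f=0$ and $d$ large. Throughout the range $d^4\le n\epsilon^2\le d^k$, the optimal interactive margin is

$$\Theta\left(\sqrt{\frac{\ln(n\epsilon^2)}{n\epsilon^2}}\right).$$

At the lower end of this range, interaction improves the squared margin by a factor of order $\ln d$. At the upper end it gains only a constant. For Borda, the gain is of order $\ln d$ throughout the range of Theorem 1.

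### 7.2 Usefulness vs. Soundness

In the range of Theorem 1, usefulness and soundness do not conflict beyond constant factors. The optimal margin is the attack-free margin plus $Bf/(\epsilon n)$, and one protocol attains both terms. Interaction does not reduce the second term. Our lower bound on that term uses adaptive takeovers, and we make no such claim for a coalition fixed in advance.

### 7.3 Accuracy vs. Loss of the Winner

The lower bounds also apply to the loss, so Theorem 6 is optimal for loss among one-round protocols when $\Gamma_{\rm one}\le c/d$. The following interactive bound is proved in the appendix.

**Theorem 12.** *For $f=0$ and $\epsilon\le1$, there is an $\epsilon$-LDP protocol in which each voter speaks at most once and the loss is at most $C\sqrt{H_m}/(\epsilon\sqrt n)$.*

When $\Gamma_{\rm int}\le c/d$, this is optimal among all interactive protocols for Borda, Nauru, plurality and anti-plurality. It is optimal for every rule if also $n\epsilon^2\ge2^d$.

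### 7.4 Other Ballot Formats

Suppose voters choose from a finite set of score vectors that is closed under permutations and has largest range $1$. Approval, range and cumulative voting are examples. Replace $B$ and $H$ by their maxima over this set, without renormalizing the individual vectors. The upper bounds of Theorem 1 then hold unchanged. The lower bounds hold provided that $(\sqrt{n\ln(ed)}+f)/(\epsilon n)\le cd^{-3/2}$.

For the upper bounds, each voter subtracts her own median. The proofs use the gaps one voter at a time, together with $B\ge1$ and $H\ge\ln(ed)$. For the lower bounds, restrict the voters to permutations of a vector that maximizes $B$ or $H$, and rescale. The proviso gives $\Gamma\le c/d$ after rescaling, because every normalized rule has $B^2+H=O(d)$.

## 8 Conclusion

For $\epsilon\le1$ and close elections, this work determines the margin needed to elect the winner of any positional rule, up to absolute constants. It does so for one-round and for fully interactive protocols, with adaptively forged views. Three questions remain open for general rules: margins above the order $1/d$, the exact margin when voters speak once but in sequence, and the exact interactive loss for electorates of intermediate size.

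## Appendix: Proof of Theorem 12

The protocol is a variant of median elimination [10]. Fix a target loss $\alpha\le1$. Put $W(k)=\sum_{j\le\min(k,m)}b_j^2$. In any vote, the squared centered scores of any $k$ candidates sum to at most $W(k)$.

**Protocol.** Let $J=\lceil\log_2d\rceil$, and let $S_0$ contain all candidates. Assign the voters at random to disjoint groups, one for each stage. In stage $t=1,\dots,J$:

1. A group of $\lceil C_2W(|S_{t-1}|)/(\epsilon\alpha)^2\rceil$ voters runs Algorithm 1 with $K=W(|S_{t-1}|)$. Each voter answers once on every member of $S_{t-1}$, in a single message. The records are normalized by the size of the group.
2. The set $S_t$ keeps the $\lceil|S_{t-1}|/2\rceil$ candidates with the highest average record over stages $1,\dots,t$.
3. A uniformly random member of $S_t$ joins a pool.

A last group of $O(W(J)\ln(eJ)/(\epsilon\alpha)^2)$ voters estimates all scores in the pool within $\alpha/4$, with probability at least $0.95$. The candidate with the best estimate is elected.

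Each index $j$ contributes to $O(\ln(ed/j))$ stages. Also $\ln(eJ)=O(\ln(ed/j))$ for $j\le J$. So $O(H_m/(\epsilon\alpha)^2)$ voters suffice. Privacy follows from Theorem 3.

**Analysis.** Fix a candidate. After its elimination, imagine that later voters draw unsent bits for it with the same means as real answers. Given the assignment to groups, its bits are independent. Its scores in a random order of the voters are negatively associated [14], so their exponential moments obey Hoeffding's bound.

Its average record after $t$ stages is therefore subgaussian around its centered score, with variance parameter at most $17\alpha^2/(C_2t)$. For large $C_2$, a deviation of $\alpha/4$ in a given direction has probability at most $4^{-t}/200$.

Fix a best candidate, with centered score $\bar z_*$. Call candidate $j$ *bad* if $\bar z_j<\bar z_*-\alpha/2$. By Markov's inequality and a union bound, with probability at least $0.94$ both of the following hold at every stage $t$:

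- the best candidate's average is at least $\bar z_*-\alpha/4$;
- at most $d2^{-t}/10\le|S_t|/10$ bad candidates have an average that high.

If the best candidate survives, it is the only member of $S_J$ and joins the pool. If it is eliminated at stage $t$, every member of $S_t$ has an average of at least $\bar z_*-\alpha/4$. The member drawn at that stage is then bad with probability at most $0.1$.

So with probability at least $0.94\cdot0.9-0.05>2/3$, the pool contains a candidate who is not bad and the last estimates are accurate. The elected candidate is then within $\alpha$ of the best. ∎
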